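# Deviations of the kernel density estimator in $L^1(\mathbb R^d)$ at all intermediate scales: a phase transition for Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D_n$ be the $L^1$ error of the kernel density estimator, with bandwidth $h_n$, computed from a Markov chain with invariant density $f$. We find the logarithmic asymptotics of the probability that $D_n$ exceeds its typical value by $x_n$, for every sequence $n^{-1/2}\ll x_n\ll1$. The answer is governed by one large-deviation principle with speed $h_n^{-d}$, which is new even for independent observations. Its rate function joins the variance in the central limit theorem to the different constant that appears in Bahadur efficiency. For bounded $f$ and negligible bias there is a phase transition: up to a critical level the chain has exactly the exponent of an independent sample, and past that level positive correlations lower it. For slowly mixing chains we identify the critical level.

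*Keywords:* Bahadur efficiency; kernel density estimator; large deviations; Markov processes; moderate deviations; phase transition

## 1. Introduction

Consider a Markov chain $\{X_n;\ n\ge0\}$ in $\mathbb R^d$ with transition kernel $P$, and write $\mathbb P_\nu$ for its law under the initial measure $\nu$. Our hypotheses are:

**(H1)** $P$ is irreducible and aperiodic, with invariant probability measure $\mu(dx)=f(x)dx$.

**(H2)** $P(x,dy)=p(x,y)\mu(dy)$, where $p(x,y)\le w(x)w(y)$ for some $w\in L^2(\mu)$.

Condition (H2) holds if $p$ is bounded, in particular in the independent and identically distributed (i.i.d.) case. It also holds if $P$ is of trace class on $L^2(\mu)$: given a singular value decomposition $p=\sum s_j\phi_j\otimes\psi_j$, take $w^2=\sum s_j(\phi_j^2+\psi_j^2)$. This covers the stationary Gaussian autoregressions of order one. Reversibility is not required.

Fix a bounded measurable kernel with

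$$K\ge0,\qquad \int K\,dx=1,\qquad K=0\ \text{ outside }[-1,1]^d, \tag{1.1}$$

and put $K_h(x)=h^{-d}K(x/h)$. The estimator is

$$f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i), \tag{1.2}$$

where the bandwidth $h=h_n$ satisfies the conditions of Devroye (1983),

$$h_n\to0,\qquad nh_n^d\to\infty. \tag{1.3}$$

We study $D_n=\|f_n-g_n\|_1$, where the target $g_n$ is usually $f$ or $K_h*f$.

The two ends of the range of deviations of $D_n$ are understood. For deviations of order one, the large-deviation principle (LDP) is due to Louani (2000) in the i.i.d. case, to Lei and Wu (2005) for uniformly ergodic chains, and to Lei (2006) for uniformly integrable reversible chains. Lei (2006, Theorem 2.4) shows that the exponent at a small fixed level $x$ is equivalent to $nx^2/(2\sigma_*^2)$, and that this attains the Bahadur bound. Here $\sigma_*^2$ is the largest asymptotic variance of an additive functional bounded by one.

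For deviations of order $n^{-1/2}$ and i.i.d. data, the central limit theorem is due to Csörgő and Horváth (1988). Giné *et al.* (2003) established it for arbitrary $f$ and $g_n=K_h*f$, with a variance depending only on $K$. Under dependence, kernel estimators are known to behave in distribution much as they do for i.i.d. data. Hart (1996) calls this *whitening by windowing*, and Neumann (1998) gives a strong approximation of this kind.

These two ends do not match. The variance of Giné *et al.* is at most $1-2/\pi$, whereas $\sigma_*^2$ is at least $1$, ignores $K$ and depends on $P$. In the i.i.d. case, Zaitsev (2018) extended the normal approximation to a zone of moderate deviations depending on $f$, and Gao (2008) obtained the exponent $nx^2/2$ for $x\gg(nh^d)^{-1/2}$. To our knowledge the passage from one constant to the other has not been described. It takes place at the scale $(nh^d)^{-1/2}$, the usual order of the risk itself. It therefore decides how likely the error is to exceed its mean by a fixed percentage.

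We determine the exponent throughout the range $n^{-1/2}\ll x\ll1$, and find where whitening by windowing stops being valid. Hypothesis (H2) is stronger than the uniform integrability used by Lei (2006), but for $g_n=K_h*f$ our LDP needs no condition on $f$ and none on the bandwidth beyond (1.3).

Section 2 contains the statements, Section 3 the lemmas, and Sections 4–7 the proofs of the four theorems.

## 2. Main results

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $\|\cdot\|_q$ for Lebesgue norms. Conditions (H1), (H2), (1.1) and (1.3) are assumed throughout. The targets $g_n\in L^1(\mathbb R^d)$ are non-random and satisfy

$$\beta_n:=\sqrt{nh^d}\,(K_h*f-g_n)\longrightarrow\beta\quad\text{in }L^1_{\rm loc}(\mathbb R^d). \tag{2.1}$$

For $g_n=K_h*f$ this holds with $\beta=0$. For $g_n=f$ it holds if $f\in C^2$, $K$ is even and $nh^{d+4}$ has a finite limit. This includes bandwidths of optimal order, and $\beta=0$ when the limit is zero. Put $\alpha=\beta/\sqrt f$ on $\{f>0\}$. We centre $D_n$ at

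$$e_n:=\text{the expectation of }D_n\text{ for an i.i.d. sample with law }\mu.$$

The chain enters through its asymptotic variance. With $P_0V=PV-\mu(V)$, set

$$\Sigma V=V-\mu(V)+\sum_{k\ge1}(P_0^k+P_0^{*k})V,\qquad \sigma^2(V)=\langle V,\Sigma V\rangle,$$

$$\sigma_*^2=\sup_{|V|\le1}\sigma^2(V),\qquad S(u)=\sup_{V\in L^2(\mu)}\{\langle u,V\rangle-\tfrac12\sigma^2(V)\}.$$

The kernel enters through the Gaussian field $G=K*W$, where $W$ is white noise on $\mathbb R^d$. Set

$$m(a)=\mathbb E|G(0)+a|,\qquad v(a)=\int\operatorname{cov}(|G(0)+a|,|G(x)+a|)\,dx,$$

$$\Lambda(t,a)=\lim_{M\to\infty}\frac1{M^d}\log\mathbb E\exp\Big(t\int_{[0,M]^d}|G(x)+a|\,dx\Big). \tag{2.2}$$

The covariance function of $G$ is non-negative and has integral one. Expanding $|\cdot+a|$ in Hermite polynomials therefore gives $v(a)>m'(a)^2$ and $v(0)\le1-2/\pi$. Define

$$\sigma_0^2=\mu\big(v(\alpha)-m'(\alpha)^2\big)+\sigma^2(m'(\alpha)).$$

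When $\beta=0$ this is $v(0)$, the variance of Giné *et al.* (2003).

Finally, for $\tau,r\in\mathbb R$ and $u,V\in L^2(\mu)$, let

$$\ell(\tau,V)=\int_{\{f>0\}}\Big[\Lambda\big(\tau\sqrt f,\ \alpha+V\sqrt f\big)-\tau\sqrt f\,m(\alpha)\Big]dx,$$

$$J(r|u)=\sup_{\tau,V}\big\{\tau r-\ell(\tau,V)-\tfrac12\|V-u\|^2\big\},\qquad I(r)=\inf_u\{J(r|u)+S(u)\}. \tag{2.3}$$

Informally, $S(u)$ is the cost for the chain of producing the macroscopic profile $f(1+u/\sqrt{nh^d})$; compare Wu (1995). The term $J(r|u)$ is the remaining cost, paid by fluctuations at the scale of the bandwidth. The structure is that of the mean-field formula of Lebowitz and Penrose (1966).

**Theorem 2.1.** *Let $d\nu/d\mu\in L^2(\mu)$, $b_n\to\infty$ and $b_n/\sqrt n\to0$. Under $\mathbb P_\nu$, the variables $Y_n=\sqrt n\,(D_n-e_n)/b_n$ satisfy the LDP with speed $b_n^2$ and the following good rate function:*

(a) *$r^2/(2\sigma_0^2)$, if $b_nh_n^{d/2}\to0$;*

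(b) *$I(r)$, if $b_n=h_n^{-d/2}$;*

(c) *$r^2/(2\sigma_*^2)$ for $r\ge0$ and $+\infty$ for $r<0$, if $b_nh_n^{d/2}\to\infty$.*

For the upper tail, the three cases combine into one formula.

**Theorem 2.2.** *The function $I$ is finite, continuous and non-decreasing on $[0,\infty)$, and*

$$\lim_{r\to0+}\frac{I(r)}{r^2}=\frac1{2\sigma_0^2},\qquad\lim_{r\to\infty}\frac{I(r)}{r^2}=\frac1{2\sigma_*^2}. \tag{2.4}$$

*If $d\nu/d\mu\in L^2(\mu)$, $x_n\to0$ and $\sqrt n\,x_n\to\infty$, then*

$$\log\mathbb P_\nu(D_n>e_n+x_n)\sim-h_n^{-d}\,I\big(x_n\sqrt{nh_n^d}\big). \tag{2.5}$$

The ladder-type estimator of Lei (2006) is within $1/n$ of $f_n$ in $L^1$, so both theorems apply to it as well.

We next compare the chain with an independent sample when $\beta=0$. Put

$$H(\tau)=\ell(\tau,0),\qquad I_0(r)=\sup_\tau\{\tau r-H(\tau)\}.$$

**Theorem 2.3.** *Assume $\beta=0$.*

(a) *In the i.i.d. case $I=I_0$. For every chain $I\le I_0$, with equality on $(-\infty,0]$.*

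(b) *If $\sigma^2(V)\le\operatorname{var}_\mu(V)$ for all $V$, then $I=I_0$. Otherwise $I(r)<I_0(r)$ for all large $r$.*

Thus negative correlations never improve the exponent. For a reversible chain, the second case of (b) occurs exactly when $P_0$ has a positive eigenvalue.

The last theorem shows that even then dependence has no effect up to a strictly positive level

$$r_c:=\sup\{r\ge0;\ I=I_0\text{ on }[0,r]\}.$$

Let $t_0=t_0(K)>0$ and $\chi(t)=\partial_a^2\Lambda(t,0)$ be as in Lemma 3.2 below. For bounded $f$, put $\tau_0=t_0\|f\|_\infty^{-1/2}$ and $r_0=H'(\tau_0)>0$. These quantities do not depend on $P$.

**Theorem 2.4.** *Assume that $\beta=0$ and $f$ is bounded.*

(a) *(Exact criterion) Let $0<\tau<\tau_0$ and $r=H'(\tau)$. Then $I(r)=I_0(r)$ if and only if*

$$\sigma^2(V)\le\int\Big(1+\frac1{\chi(\tau\sqrt f)}\Big)V^2\,d\mu\qquad\text{for all }V\in L^2(\mu). \tag{2.6}$$

*In particular, $r_c>0$ for every chain.*

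(b) *(A single transition) If $\sigma_*>1+2m(0)r_0^{-1}\int\sqrt f\,dx$, then*

$$I=I_0\ \text{ on }(-\infty,r_c],\qquad I<I_0\ \text{ on }(r_c,\infty).$$

*Moreover $r_c=H'(\tau_c)$, where $\tau_c<\tau_0$ is the largest $\tau$ satisfying (2.6), and $I$ is not analytic at $r_c$.*

**Examples.** Let the chain be reversible, let $\mu$ be uniform on a set of volume one, and let $\lambda$ be the largest eigenvalue of $P_0$. For $\lambda$ close to $1$, part (a) gives $r_c=H'(\tau_c)$ with

$$\chi(\tau_c)=\frac{1-\lambda}{2\lambda},\qquad\text{so that}\qquad r_c\sim\sqrt{\pi/8}\;v(0)\|K\|_2\,(1-\lambda)\quad(\lambda\to1).$$

For the autoregression with standard Gaussian marginal and coefficient $\lambda$ close to $1$, part (b) applies. Again $r_c$ is of exact order $1-\lambda$: in (2.6), use $\|\Sigma\|=(1+\lambda)/(1-\lambda)$ for the lower bound and $V(x)=x$ for the upper bound.

In these examples, significance levels of an $L^1$ goodness-of-fit test computed as if the data were independent have the correct exponent up to an excess of order $(1-\lambda)/\sqrt{nh^d}$. Just past that point they are too small by a factor exponential in $h^{-d}$.

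For bounded $f$ and chains in the second case of Theorem 2.3(b), we always obtain $0<r_c<\infty$. We do not prove uniqueness of the transition outside Theorem 2.4(b).

## 3. Preliminary lemmas

By (H2), $P$ is compact on $L^2(\mu)$. By (H1), $P_0^k\to0$ strongly, hence in norm and geometrically fast. Thus $\Sigma$ is well defined and $\Sigma-\mathrm{Id}$ is compact.

For $k\ge3$ the density $p_k$ of $P^k$ satisfies $p_k(x,y)-1=\langle p(x,\cdot),P_0^{k-2}p(\cdot,y)\rangle$. After replacing $w$ by $C(1+w)$, we therefore have, for some $\rho<1$,

$$|p_k(x,y)-1|\le\rho^kw(x)w(y),\qquad k\ge1. \tag{3.1}$$

Since $\mu$ has no atoms, every $s$ with $|s|\le1$ is a weak limit of functions with values $\pm1$. Compactness of $\Sigma-\mathrm{Id}$ then gives

$$\sigma_*^2\ge1+\sigma^2(s)-\|s\|^2,\qquad\text{and in particular }\sigma_*^2\ge1. \tag{3.2}$$

For integers $M\ge3$, put $B_M=[0,M)^d$ and $B_M^\circ=[1,M-1)^d$, and let

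$$A_M(a)=\int_{B_M^\circ}|G+a|\,dx,\qquad N_M=W(B_M).$$

Both variables depend only on the noise in $B_M$.

**Lemma 3.1.** *The limit (2.2) exists, and has the following properties.*

(a) *We have $0\le\Lambda(t,a)-tm(a)\le t^2/2$. The function $\Lambda(t,\cdot)$ is even and $|t|$-Lipschitz, and $t[\Lambda(t,a)-\Lambda(t,0)]\ge0$.*

(b) *For fixed $\alpha\in\mathbb R$, the function $\Lambda(t,\alpha+a)+a^2/2$ is convex in $(t,a)$. It is at least $tm(\alpha+y)+ay-y^2/2$ for every $y$.*

*Proof.* As a function of $W$, the integral $\int c(x)|G(x)+a|dx$ is Lipschitz with constant $\|c\|_2$. Jensen's inequality and Gaussian concentration give

$$0\le\log\mathbb E\exp\int c(x)\big(|G(x)+a|-m(a)\big)dx\le\tfrac12\|c\|_2^2. \tag{3.3}$$

Write $\bar A_U=\int_U(|G+a|-m(a))dx$. Suppose $U\subset U'$ and $|U'\setminus U|\le\delta^2|U'|$, with $\delta\le1$. The convex function

$$s\mapsto\log\mathbb E\exp(t\bar A_U+st\bar A_{U'\setminus U})$$

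lies in $[0,t^2|U'|]$ for $|s|\le1/\delta$. Its values at $0$ and $1$ thus differ by at most $\delta t^2|U'|$.

Take for $U'$ a large cube, tile it by translates of $B_M$, and let $U$ be the union of the corresponding translates of $B_M^\circ$. These contribute independently. Hence the upper and lower limits of $|U'|^{-1}\log\mathbb Ee^{t\bar A_{U'}}$ differ by $O(t^2M^{-1/2})$, and the limit exists.

In (a), the bounds follow from (3.3), evenness and the Lipschitz property are clear, and the last assertion is the inequality of Anderson (1955). By the Cameron–Martin formula,

$$\Lambda(t,\alpha+a)+\frac{a^2}2=\lim_{M\to\infty}M^{-d}\log\mathbb E\,e^{tA_M(\alpha)+aN_M}. \tag{3.4}$$

This proves the convexity in (b). For the lower bound, shift $W$ by $y$ on $B_M$ and apply Jensen's inequality. □

**Lemma 3.2.** *There is $t_0>0$ such that $\Lambda$ is analytic in a complex neighbourhood of $\{|t|\le t_0,\ |a|\le1\}$, and the following hold for $0\le t\le t_0$.*

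(a) *We have $\partial_t^2\Lambda(t,0)=v(0)+O(t)>0$. The function $\chi(t)=\partial_a^2\Lambda(t,0)$ is strictly increasing and equals $t\sqrt{2/\pi}/\|K\|_2+O(t^2)$.*

(b) *For all real $a$, $\ \Lambda(t,a)-\Lambda(t,0)\le\chi(t)a^2/2$.*

*Proof.* Write $A_M(0)=\sum_jT_j$, where $T_j$ is the integral of $|G|$ over the unit cube $j$. It depends on the noise in the concentric cube $j^+$ of side $3$. For complex $a$, put

$$\mathbb E_a[\,\cdot\,]=\mathbb E[\,\cdot\ e^{aN_M-a^2M^d/2}].$$

This functional factorizes over disjoint regions. For real $a$ we have $\mathbb E_ae^{tA_M(0)}=\mathbb Ee^{tA_M(a)}$.

Expand $\prod_j(1+(e^{tT_j}-1))$, and call $i,j$ adjacent when $i^+$ and $j^+$ overlap. This expresses $\mathbb E_ae^{tA_M(0)}$ as a sum, over families of mutually non-adjacent connected sets $\gamma$, of products of the weights

$$z(\gamma)=\mathbb E_a\prod_{j\in\gamma}(e^{tT_j}-1).$$

Only the noise in a region of volume at most $3^d|\gamma|$ enters $z(\gamma)$. Apply the Cauchy–Schwarz inequality, and then Hölder's inequality over $3^d$ classes of independent cubes. For $|a|\le2$ and $|t|\le1$ this gives $|z(\gamma)|\le(C|t|)^{|\gamma|}$.

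The number of connected sets of size $k$ containing a given cube is at most $C^k$. Hence, for $|t|\le t_1$ small, the sum of $|z(\gamma)|e^{|\gamma|}$ over the sets meeting or adjacent to a given cube is at most $1$. By the theorem of Kotecký and Preiss (1986), the partition function then has no zeros and its logarithm is $O(M^d)$ uniformly. By Vitali's theorem, $\Lambda$ is analytic and bounded on $\{|t|<t_1,|a|<2\}$, and the derivatives converge in (2.2). In particular $\partial_t^2\Lambda(0,0)=v(0)$.

Put $\Xi(t,a)=\Lambda(t,a)-tm(a)$. It is analytic, even in $a$, and divisible by $t^2$ by Lemma 3.1(a). Moreover

$$m''(a)=\frac{\sqrt{2/\pi}}{\|K\|_2}\exp\Big(-\frac{a^2}{2\|K\|_2^2}\Big).$$

This proves (a). It also shows that, for some $c>0$ and all real $a$,

$$m(a)-m(0)-\tfrac12m''(0)a^2\le-c\,(a^4\wedge a^2).$$

On the other hand,

$$\big|\Xi(t,a)-\Xi(t,0)-\tfrac12a^2\partial_a^2\Xi(t,0)\big|\le Ct^2(a^4\wedge a^2).$$

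For $|a|\le1$ this follows from analyticity and evenness, and for $|a|>1$ from $0\le\Xi\le t^2/2$. Part (b) follows once $t_0\le c/C$. □

Define

$$\mathcal L(\tau,V)=\ell(\tau,V)+\tfrac12\|V\|^2,\qquad R(u)=\int_{\{f>0\}}\sqrt f\,\big[m(\alpha+u\sqrt f)-m(\alpha)\big]dx.$$

If $\mathcal L^*$ is the convex conjugate on $\mathbb R\times L^2(\mu)$, then $J(r|u)=\mathcal L^*(r,u)-\frac12\|u\|^2$. For a bounded non-negative self-adjoint operator $\Gamma$, let $S_\Gamma$ and $I_\Gamma$ be defined like $S$ and $I$, with $\Gamma$ in place of $\Sigma$.

**Lemma 3.3.** (a) *The function $J(\cdot|u)$ is convex, vanishes at $R(u)$, and is finite on $[R(u),\infty)$. It satisfies $J(r|u)\ge\frac12(|r|-\|u\|)_+^2$.*

(b) *The infimum defining $I$ is attained, and $I$ has compact level sets.*

(c) *For bounded Lipschitz $\psi$, the map $\Gamma\mapsto\sup_r\{\psi(r)-I_\Gamma(r)\}$ is continuous in operator norm.*

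*Proof.* By Lemma 3.1, $\mathcal L$ is finite, convex and continuous, and

$$0\le\ell(\tau,0)\le\tau^2/2,\qquad|\ell(\tau,V)-\ell(\tau,V')|\le|\tau|\,\|V-V'\|, \tag{3.5}$$

$$\mathcal L(\tau,V)\ge\tau R(u)+\langle u,V\rangle-\tfrac12\|u\|^2. \tag{3.6}$$

(a) Taking $V=u$ in (2.3) and using (3.5) gives the lower bound. Then (3.6) gives $J(R(u)|u)=0$. Averaging (3.6) for $u+y$ and $u-y$, with $y$ constant, we get

$$J\big(\tfrac12[R(u+y)+R(u-y)]\,\big|\,u\big)\le y^2/2.$$

By dominated convergence $R(u\pm y)/y\to1$ as $y\to\infty$. Finiteness follows by convexity.

(b) Since $\Sigma-\mathrm{Id}$ is compact, $\Sigma$ has closed range. The function $S(u)-\frac12\|u\|^2$ is a compact quadratic form on that range and is $+\infty$ elsewhere. Therefore

$$J(r|u)+S(u)=\mathcal L^*(r,u)+\big[S(u)-\tfrac12\|u\|^2\big]$$

is weakly lower semicontinuous on bounded sets. Its level sets are bounded, by (a) and $S(u)\ge\|u\|^2/(2\|\Sigma\|)$. They are thus weakly compact, which proves (b).

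(c) The function $J(\cdot|u)$ is conjugate to the finite convex function $\tau\mapsto\inf_V\{\ell(\tau,V)+\frac12\|V-u\|^2\}$. By (3.5), the latter changes by at most $|\tau|\|u-u'\|$ when $u$ is replaced by $u'$. Hence

$$J(r|u)\ge\min\{J(r'|u');\ |r'-r|\le\|u-u'\|\}.$$

So $\Psi(u)=\sup_r\{\psi(r)-J(r|u)\}$ is Lipschitz, and $|\Psi|\le\sup|\psi|$. Now

$$\sup_r\{\psi(r)-I_\Gamma(r)\}=\sup_\phi\{\Psi(\Gamma^{1/2}\phi)-\tfrac12\|\phi\|^2\}.$$

Only $\|\phi\|^2\le4\sup|\psi|$ matters, and $\Gamma\mapsto\Gamma^{1/2}$ is norm continuous. □

The next lemma is the key to the dependent case. It is a Lindeberg replacement, with telescoping of the kind used by Rio (1995), in which all errors are *relative*. This is what allows exponentially small probabilities to be treated.

Identify a sample with its counting measure $\eta$, and put $\nabla_x\varphi(\eta)=\varphi(\eta+\delta_x)-\varphi(\eta)$. Let $\mathcal A$ be a finite Borel partition into sets of positive $\mu$-measure. Let $\Pi$ be the conditional expectation given $\mathcal A$, and put $P'=\Pi P\Pi$. For $n=NL$, denote by $\mathbb E^L$ the expectation for a sample made of $N$ independent stationary blocks of length $L$ of the chain $P$. Denote by $\mathbb E^{L,\mathcal A}$ the same for $P'$.

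**Lemma 3.4.** *Suppose that $|\nabla_x\varphi|\le\delta$ and $|\nabla_x\nabla_y\varphi|\le\kappa\,k(x,y)$, where $k\ge0$ is symmetric and $\int k(x,y)\mu(dy)\le1$. If $\delta$ and $\kappa$ are small enough, depending only on $P$ and $L$, then*

$$|\log\mathbb E_\mu e^\varphi-\log\mathbb E^Le^\varphi|\le C\,\frac nL\,(\delta^2+\kappa), \tag{3.7}$$

$$|\log\mathbb E^Le^\varphi-\log\mathbb E^{L,\mathcal A}e^\varphi|\le C_L\,n\,(\delta^2\|P-P'\|+\delta^3+\kappa). \tag{3.8}$$

*Here $C$ depends only on $P$, and $C_L$ only on $P$ and $L$.*

*Proof.* Put $\Phi=e^\varphi$. Since also $|\nabla_x\nabla_y\varphi|\le2\delta$, we have

$$|\nabla_x\Phi|\le2\delta\Phi,\qquad|\nabla_x\nabla_y\Phi|\le C\Phi\,\big[\delta^2+\delta\wedge\kappa k(x,y)\big]. \tag{3.9}$$

By Schur's test, $k$ is the kernel of a contraction of $L^2(\mu)$.

*Step 1. The tilted law of the next observation.* Let $\eta_i=\sum_{l=1}^i\delta_{X_l}$, for the stationary chain. We claim that for $g\ge0$,

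$$\mathbb E[\Phi(\eta_{i-1})g(X_i)]\le\big(\mu(g)+C\delta\,\mu(gw)\big)\,\mathbb E\Phi(\eta_{i-1}). \tag{3.10}$$

Write $\Phi(\eta_{i-1})=\Phi(0)+\sum_{l<i}\nabla_{X_l}\Phi(\eta_{l-1})$. By the Markov property, (3.1) and (3.9),

$$|\operatorname{cov}(\Phi(\eta_{i-1}),g(X_i))|\le2\delta\,\mu(gw)\sum_{l<i}\rho^{i-l}\,\mathbb E[\Phi(\eta_{l-1})w(X_l)].$$

Assume inductively that $\mathbb E[\Phi(\eta_{l-1})w(X_l)]\le2\mu(w)\mathbb E\Phi(\eta_{l-1})$ for $l<i$. We have $\Phi(\eta_{l-1})\le e^{\delta(i-l)}\Phi(\eta_{i-1})$, and $\rho e^\delta\le(1+\rho)/2$ for small $\delta$. So (3.10) holds at $i$, with $C$ independent of $i$. Taking $g=w$ closes the induction when $C\delta\|w\|^2\le\mu(w)$.

*Step 2. Cutting off one block.* Fix $q$, and put $\zeta_j=\sum_{l=j}^{q+L}\delta_{X_l}$. Telescoping twice,

$$\Phi(\eta_q+\zeta_{q+1})=\Phi(\eta_q)+\Phi(\zeta_{q+1})-\Phi(0)+\sum_{i\le q<j\le q+L}\nabla_{X_i}\nabla_{X_j}\Phi(\eta_{i-1}+\zeta_{j+1}).$$

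The term $(i,j)$ is a function of $(X_1,\dots,X_i)$ and $(X_j,\dots,X_{q+L})$. The joint law of these two vectors has density $p_{j-i}(X_i,X_j)$ with respect to the product of their laws. With tildes denoting an independent copy of the chain, it follows that

$$\mathbb E\Phi(\eta_q+\zeta_{q+1})-\mathbb E\Phi(\eta_q+\tilde\zeta_{q+1})=\sum_{i,j}\mathbb E\Big[\big(p_{j-i}(X_i,\tilde X_j)-1\big)\nabla_{X_i}\nabla_{\tilde X_j}\Phi(\eta_{i-1}+\tilde\zeta_{j+1})\Big].$$

Assume $L\delta\le1$. By (3.1) and (3.9), the term $(i,j)$ is at most $C\rho^{j-i}\mathbb E[\Phi(\eta_{i-1})g(X_i)]$ in modulus, where

$$g(x)=w(x)\int w(y)\big[\delta^2+\delta\wedge\kappa k(x,y)\big]\mu(dy).$$

Here $\mu(g)\le(\delta^2+\kappa)\|w\|^2$ and $\mu(gw)\le C\delta$. Apply (3.10), together with

$$\Phi(\eta_{i-1})\le Ce^{\delta(q-i)}\Phi(\eta_q+\tilde\zeta_{q+1}).$$

Summing over $i$ and $j$ gives

$$\left|\frac{\mathbb E\Phi(\eta_q+\zeta_{q+1})}{\mathbb E\Phi(\eta_q+\tilde\zeta_{q+1})}-1\right|\le C(\delta^2+\kappa).$$

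The hypotheses on $\varphi$ are preserved when a fixed configuration is added to its argument. We may therefore cut off the blocks one at a time from the right, conditioning on those already detached. This proves (3.7).

*Step 3. Replacing one block.* Condition on the configuration $\eta$ formed by the other blocks, and put $a(x)=\nabla_x\varphi(\eta)$. For a block $(x_1,\dots,x_L)$,

$$\frac{\Phi(\eta+\sum_i\delta_{x_i})}{\Phi(\eta)}=1+\sum_ia(x_i)+\frac12\Big(\sum_ia(x_i)\Big)^2+O\Big(L^3\delta^3+\kappa\sum_{i<j}k(x_i,x_j)\Big).$$

The linear term has the same mean under $P$ and $P'$. The means of the quadratic term differ by at most $L^3\delta^2\|P-P'\|$.

Finally $p_l\le w\otimes P^{*(l-1)}w$, so $\mathbb Ek(X_i,X_j)\le\|w\|^2$. The same holds for $P'$, whose density is at most $\Pi w\otimes\Pi w$. Replacing the $N$ blocks in turn proves (3.8). □

## 4. Proof of Theorem 2.1

Write $b=b_n$ and $\theta=b/\sqrt n$, so that $\theta\to0$ and $b^2=n\theta^2$. For $U\subset\mathbb R^d$, set

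$$F_U(\eta)=\int_U|K_h*\eta-ng_n|\,dx,\qquad F=F_{\mathbb R^d},\qquad Y=\frac{F-ne_n}{n\theta}.$$

Then $|\nabla_xF_U|\le a_U(x):=\int_UK_h(z-x)dz\le1$, and $\mu(a_U^2)\le\int_UK_h*f$.

In this section $I_\Gamma$ denotes the rate function of the case under consideration, with $\Sigma$ replaced by $\Gamma$. It suffices to prove

$$b^{-2}\log\mathbb E_\nu e^{b^2\psi(Y)}\longrightarrow\sup_r\{\psi(r)-I_\Sigma(r)\} \tag{4.1}$$

for bounded $\psi$ with two bounded derivatives. Indeed, such functions approximate bounded Lipschitz functions uniformly, and for a good rate function the Laplace limit on the latter class implies the LDP (Dupuis and Ellis 1997, Corollary 1.2.5).

*Step 1. Reduction to independent blocks.* Choose integers $q$ with $b^2\ll q\ll b\sqrt n$. The chains started from $\nu$ and $\mu$ can be coupled to agree from time $q$ on, except with probability $O(\rho^q)$. When they agree, their values of $Y$ differ by at most $2q/(n\theta)\to0$. We may thus take $\nu=\mu$. Deleting fewer than $L$ observations is also harmless, so we argue as if $L$ divides $n$.

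We now smooth $F$. Let $\omega$ be the sum of $K_h*f$ and a strictly positive probability density, and put

$$F^\varepsilon(\eta)=\int\sqrt{(K_h*\eta-ng_n)^2+(\varepsilon n\theta\omega)^2}\;dx.$$

Then $0\le F^\varepsilon-F\le2\varepsilon n\theta$ and $|\nabla_xF^\varepsilon|\le1$. Moreover

$$|\nabla_x\nabla_yF^\varepsilon|\le\frac{k_h(x,y)}{\varepsilon n\theta},\qquad k_h(x,y)=\int\frac{K_h(z-x)K_h(z-y)}{\omega(z)}\,dz.$$

The choice of $\omega$ ensures that $\int k_h(x,y)\mu(dy)\le1$, whatever $f$ and $h$ are.

Lemma 3.4 therefore applies to $\varphi=b^2\psi((F^\varepsilon-ne_n)/(n\theta))$, with $\delta=O(\theta)$, $\kappa=O(1/(\varepsilon n))$ and $k=(1+k_h)/2$. Let $n\to\infty$ and then $\varepsilon\to0$. We obtain

$$\limsup_n b^{-2}\Big|\log\mathbb E_\mu e^{b^2\psi(Y)}-\log\mathbb E^{L,\mathcal A}e^{b^2\psi(Y)}\Big|\le\frac CL+C_L\|P-P'\|, \tag{4.2}$$

where the constants now also depend on $\psi$.

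The covariance operator of a $P'$-block, divided by $L$, is

$$\Sigma'V=V-\mu(V)+\sum_{j=1}^{L-1}(1-j/L)\big((P_0')^j+(P_0')^{*j}\big)V.$$

As $P$ is compact, $\|P-P'\|\to0$ along increasing partitions generating the Borel sets. Choosing first $L$ and then $\mathcal A$, we make both (4.2) and $\|\Sigma-\Sigma'\|$ arbitrarily small. The right-hand side of (4.1) is continuous in $\Sigma$, by Lemma 3.3(c) in case (b) and by inspection in the other cases. It remains to show, for fixed $L$ and $\mathcal A$, that

$$b^{-2}\log\mathbb E^{L,\mathcal A}e^{b^2\psi(Y)}\longrightarrow\sup_r\{\psi(r)-I_{\Sigma'}(r)\}. \tag{4.3}$$

*Step 2. Poisson samples, in cases* (a) *and* (b). In case (a), redefine

$$\ell(\tau,V)=\tfrac12\tau^2\mu(v(\alpha))+\tau\langle V,m'(\alpha)\rangle,$$

and define $\mathcal L$ and $J$ from it as before. Then

$$J(r|u)=\frac{(r-\langle u,m'(\alpha)\rangle)^2}{2\mu(v(\alpha)-m'(\alpha)^2)},\qquad\inf_u\{J(r|u)+S(u)\}=\frac{r^2}{2\sigma_0^2}.$$

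The two cases can therefore be treated together.

Let $E_{\mathcal A}$ be the finite-dimensional space of $\mathcal A$-measurable functions, and put

$$\bar u_n=\sum_{A\in\mathcal A}\frac{\eta(A)-n\mu(A)}{n\theta\mu(A)}\,1_A\in E_{\mathcal A}.$$

Let $\eta$ be a Poisson process with intensity $n\mu$. We show that $(Y,\bar u_n)$ satisfies the LDP with speed $b^2$ and rate $\mathcal L_{\mathcal A}^*$, the conjugate of the restriction of $\mathcal L$ to $\mathbb R\times E_{\mathcal A}$. Since $|\nabla F|\le1$, we have $|\mathbb EF-ne_n|\le\sqrt n$, so $F$ may be centred at its Poisson mean.

The modified logarithmic Sobolev inequality of Wu (2000), with Herbst's argument, gives the following bound. If $|\nabla_xT|\le a(x)$ and $|t|\sup a\le1$, then

$$0\le\log\mathbb Ee^{t(T-\mathbb ET)}\le t^2n\mu(a^2). \tag{4.4}$$

In particular $(Y,\bar u_n)$ is exponentially tight.

Tile $\mathbb R^d$ by cubes $Q=x_Q+hB_M$. Put $Q^\circ=x_Q+hB_M^\circ$ and

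$$Y^M=\frac1{n\theta}\sum_Q(F_{Q^\circ}-\mathbb EF_{Q^\circ}).$$

The periodic set $U$ outside the cubes $Q^\circ$ satisfies $\limsup_n\int_UK_h*f\le2d/M$. By (4.4), the $Y^M$ are exponentially good approximations of $Y$.

Fix $\tau\in\mathbb R$ and $V\in E_{\mathcal A}$. The variables

$$T_Q=\tau(F_{Q^\circ}-\mathbb EF_{Q^\circ})+(\eta-n\mu)(V1_Q)$$

are independent. Hence, if $Q(x)$ is the cube containing $x$,

$$b^{-2}\log\mathbb Ee^{b^2(\tau Y^M+\langle\bar u_n,V\rangle)}=\int\frac{\log\mathbb Ee^{\theta T_{Q(x)}}}{\theta^2n\mu(Q(x))}\,\mu(dx). \tag{4.5}$$

By (4.4), the integrand is uniformly bounded.

By (2.1), every subsequence has a further subsequence along which the average of $|\beta_n-\beta|$ over $Q(x)$ tends to zero for almost every $x$. Fix such an $x$ which is also a Lebesgue point of $f$, $\beta$ and $V$, with $f(x)>0$. Put $Q=Q(x)$ and $\lambda_n=nh^df(x)\to\infty$. Then $n\mu(Q)\sim\lambda_nM^d$, and

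$$\frac{F_{Q^\circ}}{\sqrt{\lambda_n}}=\int_{B_M^\circ}\Big|G_n(z)+\frac{\beta_n(x_Q+hz)}{\sqrt{f(x)}}\Big|dz,\qquad G_n(z)=\frac{h^d\,K_h*(\eta-n\mu)(x_Q+hz)}{\sqrt{\lambda_n}}.$$

The pair $(G_n,(\eta-n\mu)(V1_Q)/\sqrt{\lambda_n})$ converges in law in $L^2(B_M^\circ)\times\mathbb R$ to $(G,V(x)N_M)$. Indeed, linear functionals converge, with their variances, by the central limit theorem for Poisson integrals. Tightness follows from $\mathbb E\int_{B_M^\circ} G_n^2\to\mathbb E\int_{B_M^\circ} G^2$. Consequently

$$T_Q/\sqrt{\lambda_n}\ \Rightarrow\ T:=\tau\big[A_M(\alpha(x))-\mathbb EA_M(\alpha(x))\big]+V(x)N_M,$$

and all exponential moments converge, by (4.4).

Now $\theta\sqrt{\lambda_n}=bh^{d/2}\sqrt{f(x)}$. Thus the integrand of (4.5) tends to

$$\frac{\operatorname{var}T}{2M^d}\quad\text{in case (a)},\qquad\frac{\log\mathbb Ee^{\sqrt{f(x)}\,T}}{M^df(x)}\quad\text{in case (b)}.$$

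These limits are smooth convex functions of $(\tau,V(x))$. By Gaussian concentration they lie between $0$ and $(|\tau|+|V(x)|)^2/2$. So (4.5) converges to a finite differentiable convex function $\mathcal L^M(\tau,V)$, and the Gärtner–Ellis theorem gives the LDP for $(Y^M,\bar u_n)$ with rate $(\mathcal L^M)^*$.

As $M\to\infty$, $\mathcal L^M\to\mathcal L$ pointwise on $\mathbb R\times E_{\mathcal A}$, by dominated convergence. In case (b) this uses (3.4). In case (a) it uses $M^{-d}\operatorname{var}A_M(a)\to v(a)$ and $\operatorname{cov}(A_M(a),N_M)=|B_M^\circ|m'(a)$.

Pointwise convergence of finite convex functions implies epi-convergence of their conjugates (Rockafellar and Wets 1998, Theorems 7.17 and 11.34). Exponentially good approximations give a weak LDP whose rate is the lower epi-limit of the approximating rates (Dembo and Zeitouni 1998, Theorem 4.2.16(a)). With exponential tightness, this proves the claimed LDP.

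*Step 3. Conditioning on the counts, in cases* (a) *and* (b). Given $(\eta(A))_{A\in\mathcal A}$, the sample has the same law under the Poisson measure and under $\mathbb E^{L,\mathcal A}$. In both cases its points are independent, with law $\mu(\cdot|A)$ in $A$. Put

$$\Psi_n(\bar u)=b^{-2}\log\mathbb E\big[e^{b^2\psi(Y)}\mid\bar u_n=\bar u\big].$$

Adding a point changes $Y$ by at most $1/(n\theta)$. Hence the $\Psi_n$ extend to uniformly bounded, uniformly Lipschitz functions on $E_{\mathcal A}$. Let $\Psi$ be a locally uniform limit along a subsequence.

Under the Poisson law, $\bar u_n$ satisfies the LDP with rate $\frac12\|\bar u\|^2$. For bounded continuous $\phi$, evaluate $\mathbb E\exp(b^2[\psi(Y)+\phi(\bar u_n)])$ by Varadhan's lemma, once after conditioning and once using Step 2. This gives

$$\sup_{\bar u}\{\phi(\bar u)+\Psi(\bar u)-\tfrac12\|\bar u\|^2\}=\sup_{\bar u}\Big\{\phi(\bar u)+\sup_r\big[\psi(r)-\mathcal L_{\mathcal A}^*(r,\bar u)\big]\Big\}.$$

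The two functions added to $\phi$ are upper semicontinuous and bounded above. Since $\phi$ is arbitrary, they coincide. This identifies $\Psi$, so the whole sequence converges.

Under $\mathbb E^{L,\mathcal A}$, the counts are sums of bounded i.i.d. vectors, so $\bar u_n$ satisfies the LDP with rate $S_{\Sigma'}$ on $E_{\mathcal A}$. The left-hand side of (4.3) therefore tends to

$$\sup_{r,\bar u}\big\{\psi(r)-\mathcal L_{\mathcal A}^*(r,\bar u)+\tfrac12\|\bar u\|^2-S_{\Sigma'}(\bar u)\big\}. \tag{4.6}$$

Since $\mathcal L$ is continuous and convex, Fenchel duality gives $\mathcal L_{\mathcal A}^*(r,\bar u)=\min\{\mathcal L^*(r,u);\ \Pi u=\bar u\}$. Also $\Sigma'$ preserves $E_{\mathcal A}$ and is the identity on its orthogonal complement, so

$$S_{\Sigma'}(u)=S_{\Sigma'}(\Pi u)+\tfrac12\|u-\Pi u\|^2.$$

Thus (4.6) equals $\sup_{r,u}\{\psi(r)-J(r|u)-S_{\Sigma'}(u)\}$, which is (4.3).

*Step 4. Case* (c). We work under $\mathbb E^{L,\mathcal A}$. The conditional mean of $F$ given the counts is 1-Lipschitz in the counts, and is the same as for an i.i.d. sample. Hence $\mathbb EF=ne_n+O(\sqrt n)$, and we may centre $F$ at its mean.

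Let $B$ be a ball centred at the origin. Revealing the blocks one at a time, the martingale differences of $F_{B^c}$ are bounded by $2L$ and have conditional variance at most $L^2\mu(a_{B^c}^2)$. Thus, for $2L|t|\le1$,

$$\log\mathbb Ee^{t(F_{B^c}-\mathbb EF_{B^c})}\le t^2nL\int_{B^c}K_h*f.$$

So $Y^B=(F_B-\mathbb EF_B)/(n\theta)$ is an exponentially good approximation of $Y$ as $B$ increases to $\mathbb R^d$. The same bound with $B$ empty gives exponential tightness.

Put $\check K_h(x)=K_h(-x)$ and

$$Z=\int_B|K_h*(\eta-n\mu)|\,dx=\sup_{|s|\le1_B}(\eta-n\mu)(\check K_h*s).$$

By (2.1) and the Cauchy–Schwarz inequality, $|F_B-Z|$ and $\mathbb EZ$ are both $O(\sqrt{n/h^d})$. This is $o(n\theta)$ in case (c). With $\sigma_B^2=\sup_{|V|\le1_B}\langle V,\Sigma'V\rangle$, we claim that

$$b^{-2}\log\mathbb Ee^{b^2\tau Y^B}\longrightarrow\tfrac12\sigma_B^2\,\tau_+^2. \tag{4.7}$$

For $\tau\le0$ this follows from $Z\ge0$ and Jensen's inequality. For $\tau>0$, the lower bound follows by keeping a single $s$ in the supremum, because $\check K_h*s\to s$ in $L^2(\mu)$.

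For the upper bound we use Bousquet (2002). If $Z$ is a supremum of sums of $N$ i.i.d. centred terms, bounded by $c$ in modulus and with variance at most $\varsigma^2$, then

$$\log\mathbb Ee^{t(Z-\mathbb EZ)}\le(N\varsigma^2+2c\,\mathbb EZ)\,\frac{e^{ct}-1-ct}{c^2},\qquad t\ge0.$$

Here $c=2L$, $t=\theta\tau$, $N\varsigma^2\le n(\sigma_B^2+o(1))$ and $\mathbb EZ=o(n)$. This proves (4.7).

The limit in (4.7) is differentiable. So $Y^B$ satisfies the LDP with rate $r^2/(2\sigma_B^2)$ on $[0,\infty)$ and $+\infty$ elsewhere. Letting $B$ increase to $\mathbb R^d$ gives (4.3). □

## 5. Proof of Theorem 2.2

*Part 1. Regularity.* By Lemma 3.3(a), $I(r)\le J(r|0)<\infty$ for $r\ge0$. Let $0\le r'\le r$, and let $u$ attain $I(r)$. If $R(u)\le r'$, convexity gives $J(r'|u)\le J(r|u)$. Otherwise $r'=R(su)$ for some $s\in[0,1]$, because $R$ is continuous and $R(0)=0$. Then $I(r')\le S(su)\le S(u)$. In both cases $I(r')\le I(r)$.

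Monotonicity and lower semicontinuity give left continuity. The convex function $J(\cdot|u)$ is finite on $[r,\infty)$, so $\limsup_{r''\downarrow r}I(r'')\le I(r)$. Hence $I$ is continuous. By Theorem 2.1(b),

$$h^d\log\mathbb P_\nu\big(\sqrt{nh^d}\,(D_n-e_n)>r\big)\longrightarrow-I(r), \tag{5.1}$$

locally uniformly in $r>0$.

*Part 2. The limits (2.4).* Let $r_j\downarrow0$. Choose increasing $n_j$ such that, at $n=n_j$ and $r=r_j$, the two sides of (5.1) differ by at most $r_j^2/j$, and $r_jh^{-d/2}\ge j$. Apply Theorem 2.1(a) along this subsequence, with $b=r_jh^{-d/2}$, to the event $\{Y_n>1\}$. This gives $I(r_j)/r_j^2\to1/(2\sigma_0^2)$.

For $r_j\to\infty$, require in addition that $r_j\le\sqrt{nh^d}/j$ at $n=n_j$, and apply Theorem 2.1(c).

*Part 3. Formula (2.5).* By passing to subsequences, we may assume that $x_n\sqrt{nh^d}$ converges in $[0,\infty]$. If the limit is positive and finite, use (5.1), noting that $I>0$ on $(0,\infty)$ by (2.4) and monotonicity. Otherwise use Theorem 2.1(a) or (c) with $b_n=\sqrt n\,x_n$, together with (2.4). □

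## 6. Proof of Theorem 2.3

Since $\beta=0$, the convex function $\mathcal L(\tau,\cdot)$ is even, and so is minimal at $0$. Hence $J(r|0)=I_0(r)$, and $I\le I_0$.

Let $r\le0$. Since $H\ge0=H(0)$, the supremum defining $I_0(r)$ may be restricted to $\tau\le0$. For such $\tau$, Lemma 3.1(a) gives $\ell(\tau,u)\le H(\tau)$. Taking $V=u$ in (2.3) yields $J(r|u)\ge I_0(r)$ for every $u$. So $I(r)=I_0(r)$.

Suppose that $\sigma^2(V)\le\operatorname{var}_\mu(V)$ for all $V$, as in the i.i.d. case. Then $S(u)\ge\frac12\|u\|^2$. Taking $V=0$ in (2.3) gives $J(r|u)\ge I_0(r)-\frac12\|u\|^2$, so $I=I_0$.

Otherwise there is a centred $s$ with $|s|\le1$ and $\sigma^2(s)>\|s\|^2$. By (3.2), $\sigma_*^2>1$. On the other hand, (3.5) implies

$$I_0(r)\ge r^2/2. \tag{6.1}$$

By (2.4), $I(r)<I_0(r)$ for large $r$. □

## 7. Proof of Theorem 2.4

By Lemma 3.2, $H$ is analytic near $[0,\tau_0]$, with $H'(0)=0$ and $H''>0$. For $r=H'(\tau)$ we thus have $I_0(r)=\tau r-H(\tau)$. Write $\chi$ for the function $\chi(\tau\sqrt f)$, and put $q=\chi/(1+\chi)$. Condition (2.6) then reads $\sigma^2(V)\le\mu(V^2/q)$.

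*Part 1. Sufficiency of (2.6).* Lemma 3.2(b) gives $\ell(\tau,V)\le H(\tau)+\frac12\mu(\chi V^2)$. Taking $V=u/(1+\chi)$ in (2.3), we obtain

$$J(r|u)\ge I_0(r)-\tfrac12\mu(qu^2).$$

Taking $V=qu$ in the definition of $S$ and using (2.6), we obtain $S(u)\ge\frac12\mu(qu^2)$. Hence $I(r)\ge I_0(r)$, and equality follows from Theorem 2.3(a).

*Part 2. Necessity of (2.6).* Suppose that $\sigma^2(V_0)>\mu(V_0^2/q)$, and put $u=\Sigma V_0$. Then $S(u)=\frac12\sigma^2(V_0)$, and

$$\tfrac12\mu(qu^2)\ge\langle u,V_0\rangle-\tfrac12\mu(V_0^2/q)>S(u). \tag{7.1}$$

We have $J(r|\varepsilon u)=\sup_{\tau'}\{\tau'r-H(\tau')-\Delta_\varepsilon(\tau')\}$, where

$$\Delta_\varepsilon(\tau')=\inf_V\big\{\ell(\tau',V)-\ell(\tau',0)+\tfrac12\|V-\varepsilon u\|^2\big\}.$$

The function being maximized is concave in $\tau'$, and $0\le\Delta_\varepsilon(\tau')\le\varepsilon^2\|u\|^2/2$ for $\tau'\ge0$. Since $\tau'r-H(\tau')$ has a strict maximum at $\tau$, the supremum is attained, for small $\varepsilon$, at points $\tau_\varepsilon\to\tau$.

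For $0\le t\le t_0$, put

$$\gamma(t,y)=\inf_a\{\Lambda(t,a)-\Lambda(t,0)+\tfrac12(a-y)^2\}\ge0.$$

Only $|a|\le2|y|$ matters in this infimum. By Lemma 3.2, therefore,

$$\frac{\gamma(t,y)}{y^2}\longrightarrow\frac{\chi(t)}{2(1+\chi(t))}\qquad(y\to0),$$

uniformly in $t$. Since $\Delta_\varepsilon(\tau_\varepsilon)\ge\int\gamma(\tau_\varepsilon\sqrt f,\varepsilon u\sqrt f)\,dx$, Fatou's lemma gives

$$I(r)\le J(r|\varepsilon u)+S(\varepsilon u)\le I_0(r)-\varepsilon^2\big[\tfrac12\mu(qu^2)-S(u)+o(1)\big].$$

By (7.1), $I(r)<I_0(r)$.

The function $\chi(t)$ is increasing, so the values of $\tau$ satisfying (2.6) form an initial interval. This interval is non-empty, because $\Sigma$ is bounded and $\chi(\tau\sqrt f)\to0$ uniformly as $\tau\to0$. Hence $r_c>0$, and (a) is proved.

*Part 3. Proof of* (b). Put $c=m(0)\int\sqrt f\,dx$. Choose $V$ with $|V|\le1$ and $\sigma(V)>1+2c/r_0$, and let $u=\Sigma V/\sigma^2(V)$. Then

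$$\mu(|u|)\ge\langle u,V\rangle=1,\qquad S(u)=\frac1{2\sigma^2(V)}.$$

The function $y\mapsto R(yu)$ is convex and vanishes at $0$. Since $m(a)\ge|a|$, it is at least $y-c$ for $y\ge0$. It therefore takes the value $r_0/2$ at some $y_0\in(0,c+r_0/2]$. By convexity,

$$R(yu)\ge\frac{y}{1+2c/r_0},\qquad y\ge y_0.$$

Every $r\ge r_0/2$ equals $R(yu)$ for some $y\ge y_0$. By Lemma 3.3(a) and (6.1),

$$I(r)\le S(yu)=\frac{y^2}{2\sigma^2(V)}<\frac{r^2}2\le I_0(r).$$

By part (a), the set where $I=I_0$ in $(0,r_0)$ is an initial interval. It is now seen to be $(0,r_c]$, with $r_c=H'(\tau_c)<r_0/2$. Together with Theorem 2.3(a), this gives $I=I_0$ on $(-\infty,r_c]$ and $I<I_0$ on $(r_c,\infty)$. Finally, $I_0$ is analytic near $r_c$, and $I$ agrees with it on one side of $r_c$ only. So $I$ is not analytic at $r_c$. □
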